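# Lower Bounds for Sub-optimal Paths in Set-valued Vector Optimization via Point-line Configurations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many primal points a sub-optimal path needs in order to approximate the whole dual front within $\varepsilon$ while the penalty parameter $r$ doubles. There are $m\ge2$ bounded objectives, the multiplier is fixed, and the penalty is $r\sigma(z)$, where $\sigma:R^p\to R^m$ is continuous, positively homogeneous and positive away from $0$. We first show that the worst-case number has exact order $\varepsilon^{-(m-1/2)}$ if the components of $\sigma$ are proportional or $p=1$. For every other such $\sigma$ we construct nonconvex problems that need at least $\varepsilon^{-(m-1/4)+o(1)}$ points. The bound rises to $\varepsilon^{-(m-1/(2m))+o(1)}$ when the range of $\sigma$ has interior points, while $O(\varepsilon^{-m})$ points always suffice. We then prove that, for two objectives, the exponent $7/4$ is exact if only the supported points of the front are to be approximated. Finally, we show that a single compact problem exhibits the lower bound as $r\to\infty$.

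**Keywords** Set-valued vector optimization; vector-valued coupling function; sub-optimal path; lower bound; minimal distance problem.

**2000 MR Subject Classification** 90C29; 90C46; 52C10

## 1 Introduction

Augmented Lagrangian schemes replace a constrained problem by a family of subproblems, which in practice are solved approximately. Wang et al. [14] and Burachik et al. [2] studied the resulting sub-optimal paths in scalar optimization. Huy and Kim [8] developed augmented Lagrangian duality for set-valued problems. Chai, Liu and Wang [3] allowed the coupling function to be vector-valued, so that each objective may carry its own penalty. They also required a sub-optimal path to approximate *every* point of the dual front (see [3], Definition 4.1), and they studied its cluster points. Their results are qualitative and do not say how large such a path must be.

Two special cases are understood. Giesen et al. [6] showed that a scalar problem depending concavely on a parameter can be followed with $O(\varepsilon^{-1/2})$ solutions, and that this order is optimal. The grid argument of Papadimitriou and Yannakakis [11] approximates one bounded front with $O(\varepsilon^{-(m-1)})$ points. These results suggest the product $\varepsilon^{-(m-1/2)}$, and we know of no earlier lower bound exceeding it. The coresets for moving points of Agarwal et al. [1] concern a weaker requirement, since they preserve only the extreme values of linear functions.

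Here we show, for positively homogeneous penalties on $R^p$ with $p\ge2$, that the product is correct exactly when the penalty is a scalar function times a fixed vector. Every other such penalty has exponent at least $m-1/4$. For the penalties $|z|^2+\mu z_i^2$, $i=1,\dots,m$, on $R^m$, the exponent is at least $m-1/(2m)$ for every fixed $\mu>0$. Recomputing the front from scratch at $O(1/\varepsilon)$ parameter values gives exponent $m$, so reusing points can save very little when $m$ is large.

We also consider paths that approximate only the supported points, that is, the minimizers of weighted sums. For two objectives we determine the exponent of this problem: it is $3/2$ if the penalties are proportional or $p=1$, and $7/4$ otherwise. For the whole front, a gap remains between our lower bounds and the exponent $m$.

The proofs connect sub-optimal paths with the minimal distance problem. That problem asks how many points can be chosen, with a line through each, so that every line stays away from all the other points. Cohen, Pohoata and Zakharov [4] proved the planar upper bound that we use. Constructions were given by Logunov and Zakharov [9] and by Hunter et al. [7], who used sets without square differences. Pohoata [12] obtained the sharp planar exponent from traces in totally real number fields. We borrow this last idea and extend it to higher dimensions by splitting the slope into digits.

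Section 2 contains the definitions and preliminary lemmas. In Section 3 we prove the upper bounds and the main lower bound. Section 4 treats supported points, and Section 5 applies the construction to unbounded penalty parameters.

## 2 Preliminaries

Let $m\ge2$, $Z=R^p$, $e=(1,\dots,1)\in R^m$ and $W=\{w\in R^m_+\mid e\cdot w=1\}$. The relations $\le$ and $<$ between vectors are componentwise. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm.

Following Tanino [13], the weak infimum $\inf Q$ of a nonempty set $Q\subset R^m$ that is bounded below consists of the points $q$ with two properties: no element of $Q$ is $<q$, and for every $q'>q$ some element of $Q$ is $<q'$.

As in [3], the primal problem $\inf_{x\in X}\phi(x,0)$ is given by a set-valued parameterization $\phi$ on $X\times Z$. We consider couplings $\rho(z,y,r)=\rho_0(z,y)-r\sigma(z)$ with $\rho_0(0,y)=0$. The multiplier $y$ is fixed along a path, so we absorb $\rho_0$ into $\phi$ and take $\rho=-r\sigma(z)$. Throughout we assume:

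(H) The map $\sigma:Z\to R^m$ is continuous, $\sigma(z)>0$ for $z\ne0$, and for some $\alpha>0$ one has $\sigma(tz)=t^\alpha\sigma(z)$ for all $t\ge0$ and $z\in Z$.

Such couplings satisfy conditions $C_1$–$C_3$ of [3].

A *triple* of $\phi$ is an element $(x,z,h)$ with $h\in\phi(x,z)\cap R^m$. Its *line* is the function $\ell(r)=h+r\sigma(z)$. If $Q(r)$ is the set of values of all these lines at $r$, then the dual map of [3] is
$$\psi(r)=\inf Q(r).$$
A point $q\in\psi(r)$ is *supported* if $w\cdot q=\inf_{q'\in Q(r)}w\cdot q'$ for some $w\in W$.

We call $\phi$ *normalized* if every triple has $h\in[0,1]^m$ and some triple has $z=0$. Our examples have the ordinary form
$$\text{(VO)}\qquad \inf_{x\in X} f(x)\quad\text{s.t.}\quad G(x)=0,$$
whose triples are $(x,G(x),f(x))$. For these problems, counting triples is the same as counting decisions $x$.

**Definition 2.1.** *A set $S$ of triples is an $\varepsilon$-sub-optimal path on $[T,2T]$ if, for every $r\in[T,2T]$ and $q\in\psi(r)$, some $(x,z,h)\in S$ satisfies*
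$$h+r\sigma(z)\le q+\varepsilon e.\tag{2.1}$$
*The least cardinality of such a set is $n(\phi,\varepsilon,T)$, and its supremum over normalized $\phi$ is $N_\sigma(\varepsilon)$. If (2.1) is required only for supported $q$, the corresponding supremum is $N^s_\sigma(\varepsilon)$.*

By homogeneity these suprema do not depend on $T>0$, and we take $T=1$ until Section 5. Clearly $N^s_\sigma\le N_\sigma$.

**Remark 2.1.** Inequality (2.1) is inequality (4.2) of [3]. There only $h$ may depend on $q$, while $(x,z)$ depends on $r$ alone. This is already impossible for $\varepsilon<1$ when $X$ consists of two feasible points with values $(1,0)$ and $(0,1)$. We therefore let the whole triple depend on $q$, which can only make lower bounds stronger.

**Definition 2.2.** *The direction set of $\sigma$ is the compact set*
$$\Sigma=\{\sigma(z)/(e\cdot\sigma(z))\mid |z|=1\}\subset W.$$
*Let $d(\sigma)$ be the largest $d\in\{0,\dots,m-1\}$ for which some linear image of $\Sigma$ in $R^d$ has nonempty interior, and put*
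$$\gamma(\sigma)=m-\frac1{2d(\sigma)+2}.$$

If $p=1$ or the components of $\sigma$ are proportional, then $\Sigma$ is finite and $d(\sigma)=0$. In every other case $\Sigma$ is connected and has more than one point, so $d(\sigma)\ge1$. If $\sigma(Z)$ has nonempty interior, then $d(\sigma)=m-1$.

Below, $\varepsilon$ is sufficiently small. Unless otherwise indicated, the positive constants $c,C$ and the implied constants depend only on $\sigma$ and may change from line to line.

**Lemma 2.2.** *There is $K\ge1$, depending only on $\sigma$, such that every normalized $\phi$ has a nonempty compact family $\mathcal A$ of lines $\ell(r)=h+rb$ with the following properties.*

*(i) Each member has $h\in[0,1]^m$ and $b\in[0,K]^m\cap R_+\Sigma$, and is a limit of lines of triples.*

*(ii) For $r\in[1,2]$ and $q\in\psi(r)$ there is $\ell\in\mathcal A$ with $\ell(r)\le q$. If $w$ supports $q$, then this $\ell$ minimizes $w\cdot\ell(r)$ over $\mathcal A$.*

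*Proof.* By (H) there is $K\ge1$ with $\sigma_i\le K\sigma_j$ for all $i,j$. If $\sigma(z)\notin[0,K]^m$, then $\sigma(z)>e$. For $r\ge1$, a line with this slope lies above the constant line of a triple with $z=0$. Discard these lines and let $\mathcal A$ be the closure of the rest. Then (i) holds.

For $q\in\psi(r)$ and every $j\ge1$, some remaining line has value $<q+e/j$ at $r$. A limit of these lines satisfies $\ell(r)\le q$. If $w$ supports $q$, then $w\cdot\ell(r)\le w\cdot q\le w\cdot\ell'(r)$ for all $\ell'\in\mathcal A$. □

In upper bounds it is thus enough to select lines from $\mathcal A$ with tolerance $\varepsilon/2$. The next lemma is a standard use of Minty's parameterization [10], in the spirit of Dudley [5].

**Lemma 2.3.** *Let $(a_i,g_i)$, $i\in I$, lie in a ball of radius $C_0$ in $R^k\times R^k$, and suppose that*
$$(g_i-g_j)\cdot(a_i-a_j)\le C_0|a_i-a_j|^2\qquad\text{for all } i,j.$$
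*For $0<\tau<1$, the set $I$ splits into $O_{k,C_0}(\tau^{-k})$ classes, within each of which $|a_i-a_j|\le\tau$ and $|g_i-g_j|\le\tau$.*

*Proof.* Put $u_i=(C_0+1)a_i-g_i$. Then $(u_i-u_j)\cdot(a_i-a_j)\ge|a_i-a_j|^2$. Hence $|a_i-a_j|\le|u_i-u_j|$ and $|g_i-g_j|\le(C_0+2)|u_i-u_j|$. Sort the $u_i$ into cubes of diameter $\tau/(C_0+2)$. □

**Definition 2.3.** *A $(d,\delta)$-configuration is a set of elements $(t,s,v)\in[-1,1]\times[-1,1]^d\times[-1,1]^d$ such that*
$$\|s'+(t-t')v'-s\|\ge\delta$$
*for every ordered pair of distinct elements $(t,s,v)$, $(t',s',v')$. Its largest possible cardinality is $\Lambda_d(\delta)$. In particular, $\Lambda_0(\delta)=1$.*

An element describes the point $(t,s)$ and the line through it with slope $v$. We quote the following theorem, which is used only in Corollary 4.3.

**Lemma 2.4** ([4]). *For every $\eta>0$ there is $C_\eta$ with the following property. Given $n\ge2$ points $p_i\in[0,1]^2$ and lines $L_i\ni p_i$, there are $i\ne j$ with $\operatorname{dist}(p_i,L_j)\le C_\eta n^{-2/3+\eta}$.*

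For slopes in $[-1,1]$, vertical and Euclidean distances are comparable. Hence $\Lambda_1(\delta)\le\delta^{-3/2-o(1)}$ as $\delta\to0$.

## 3 Size of Sub-optimal Paths

We begin with the upper bounds.

**Theorem 3.1.** *One has $N_\sigma(\varepsilon)\le C\varepsilon^{-m}$. If $d(\sigma)=0$, then $N_\sigma(\varepsilon)\le C\varepsilon^{-(m-1/2)}$.*

*Proof.* Take a grid of step $\eta$ in $[1,2]$, and divide $[0,1+2K]^m$ into cubes of side at most $\eta$. For each grid value $r_0$ and each cube, select one line of $\mathcal A$ whose value at $r_0$ lies in that cube, if there is one. This selects $O(\eta^{-m-1})$ lines, which we thin out as follows. For each $r_0$ and each column of cubes parallel to the last axis, keep only the line of the lowest occupied cube. Then $O(\eta^{-m})$ lines remain.

Given $\ell\in\mathcal A$ and $r\in[1,2]$, choose $r_0$ within $\eta$ of $r$. Some remaining line satisfies $\ell'(r_0)\le\ell(r_0)+\eta e$, so $\ell'(r)\le\ell(r)+(1+K)\eta e$. Taking $\eta=\varepsilon/(2+2K)$ proves the first assertion.

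Now let $\Sigma$ be finite, and put $\tau=\sqrt\varepsilon/2$. A line with slope $\beta u$, where $u\in\Sigma$ and $\beta\ge0$, can be written as
$$\ell(r)=\bar h+(e\cdot\ell(r))u,\qquad \bar h=h-(e\cdot h)u\in e^\perp .$$
Cover $\mathcal A$ by $O(\tau^{-2(m-1)})$ compact subfamilies, in each of which $u$ is fixed and $\bar h$ varies by at most $\tau^2$.

In one subfamily, consider all pairs $(r,\ell)$ for which $\ell$ minimizes $e\cdot\ell(r)$. Any two satisfy $(\beta-\beta')(r-r')\le0$. By Lemma 2.3 they fall into $O(\tau^{-1})$ classes, and we select one pair $(r',\ell')$ from each. For $(r,\ell)$ in the same class,
$$e\cdot(\ell'(r)-\ell(r))=e\cdot(\ell'(r')-\ell(r'))+(\beta'-\beta)(r-r')\le\tau^2.$$
Since $\ell$ is a minimizer and $0\le u\le e$, it follows that $\ell'(r)\le\ell''(r)+2\tau^2e$ for every $\ell''$ in the subfamily. In total we have selected $O(\tau^{-(2m-1)})$ lines. □

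For the lower bound we first construct large configurations. The case $d=1$ of the next lemma, and the use of the trace, are due to Pohoata [12].

**Lemma 3.2.** *For every fixed $d\ge0$,*
$$\Lambda_d(\delta)\ge\delta^{-(d+1)+1/(d+1)+o(1)}\qquad(\delta\to0).$$

*Proof.* The case $d=0$ is trivial, so let $d\ge1$. Take a totally real algebraic integer $\theta$ of degree $D$. The degree can be arbitrarily large, since $2\cos(2\pi/P)$ has degree $(P-1)/2$ for an odd prime $P$. Constants in this proof depend on $d$ and $\theta$.

For a positive integer $M$ put
$$B(M)=\Big\{\sum_{j=0}^{D-1}a_j\theta^j\ \Big|\ a_j\in\{0,\dots,M-1\}\Big\}.$$
This set has $M^D$ elements. All their conjugates have absolute value at most $\kappa M$, for a constant $\kappa\ge1$.

Let $M\ge2$. By expanding its coefficients in base $M$, write each $t\in B(M^d)$ as $t=\sum_{k=1}^dM^{k-1}t_k$ with $t_k\in B(M)$. Set $v(t)=(2t_1,\dots,2t_d)$, so that
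$$\sum_{k=1}^dM^{k-1}v_k(t)=2t.\tag{3.1}$$
For $(t,s)\in B(M^d)\times B(M^{d+1})^d$ define
$$J(t,s)=\operatorname{Tr}\Big(\sum_{k=1}^dM^{k-1}s_k-t^2\Big),$$
where $\operatorname{Tr}$ is the trace from $\mathbb Q(\theta)$ to $\mathbb Q$. This is an integer of size $O(M^{2d})$. There are $M^{d(d+2)D}$ pairs $(t,s)$, so some level set $E$ of $J$ satisfies
$$\#E\ge cM^{d(d+2)D-2d}.\tag{3.2}$$

Take distinct $(t,s),(t',s')\in E$ and put $\xi=s'+(t-t')v(t')-s$. If $\xi=0$, then (3.1) gives
$$0=J(t,s)-J(t',s')=\operatorname{Tr}\big(2t'(t-t')-t^2+t'^2\big)=-\operatorname{Tr}\big((t-t')^2\big).$$
All conjugates are real, so $t=t'$ and then $s=s'$, a contradiction.

Thus some $\xi_k$ is a nonzero algebraic integer. Its conjugates are bounded in absolute value by $6\kappa^2M^{d+1}$, and its field norm is a nonzero integer. Therefore
$$|\xi_k|\ge(6\kappa^2M^{d+1})^{-(D-1)}.$$
It follows that the elements
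$$\Big(\frac t{\kappa M^d},\ \frac s{2\kappa^2M^{d+1}},\ \frac{v(t)}{2\kappa M}\Big),\qquad(t,s)\in E,$$
form a $(d,\delta)$-configuration whenever $\delta\le(6\kappa^2M^{d+1})^{-D}$.

For small $\delta$, take the largest such $M$. Since $d(d+2)=(d+1)^2-1$, inequality (3.2) yields
$$\Lambda_d(\delta)\ge c\,\delta^{-(d+1)+1/(d+1)+2/D}.$$
The lemma follows because $D$ is arbitrarily large. □

Next we place many copies of a configuration on a moving front. The front bends as $r$ grows, and this separates copies whose parameters differ by about $\sqrt\varepsilon$.

**Proposition 3.3.** *Let $d=d(\sigma)$. For every small $\varepsilon$ there is a finite family $\mathcal L_\varepsilon$ of lines, with slopes in $\sigma(Z)$ and values in $[0,1/2]^m$ for $r\in[0,2]$, such that*
$$\#\mathcal L_\varepsilon\ge c\,\varepsilon^{-m+(d+1)/2}\Lambda_d(C\sqrt\varepsilon).\tag{3.3}$$
*Moreover, each $\ell\in\mathcal L_\varepsilon$ has a parameter $r_\ell\in[1,2]$ at which every other $\ell'\in\mathcal L_\varepsilon$ satisfies*
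$$e\cdot\ell'(r_\ell)\ge e\cdot\ell(r_\ell),\qquad \max_i\big(\ell'_i(r_\ell)-\ell_i(r_\ell)\big)>\varepsilon.\tag{3.4}$$

*Proof.* Choose a linear map $L:R^m\to R^d$ such that $L(\Sigma)$ has an interior point $u_0$. Replacing $Lq$ by a large multiple of $Lq-(e\cdot q)u_0$, we may assume $L(\Sigma)\supset[-1,1]^d$. The restriction of $L$ to $e^\perp$ is onto. Hence there is a linear map $\tilde L:R^m\to R^{m-1-d}$ for which
$$q\mapsto(e\cdot q,\ Lq,\ \tilde Lq)\tag{3.5}$$
is an isomorphism.

For $r_0\in[1,2]$ and $v\in[-1,1]^d$ we have $5-2r_0\in[1,3]$. By homogeneity we can therefore fix $b(r_0,v)\in\sigma(Z)$ with
$$e\cdot b(r_0,v)=5-2r_0,\qquad Lb(r_0,v)=v.$$

Let $0<\tau<1/8$. A *label* consists of

- an integer $j$ with $0\le j\le1/(4\tau)-1$;
- integer vectors $k\in[0,\tau^{-1}]^d$ and $l\in[0,\tau^{-2}]^{m-1-d}$;
- an element $(t,s,v)$ of a fixed largest $(d,\tau)$-configuration.

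There are at least $c\tau^{-(2m-1-d)}\Lambda_d(\tau)$ labels. To each label assign the parameter $r_\ell=1+\tau(4j+1+t)\in[1,2]$. Let $\ell$ be the line with slope $b(r_\ell,v)$ whose value at $r_\ell$ is, in the coordinates (3.5),
$$\big(5r_\ell-r_\ell^2,\ \ \tau(6k+s),\ \ \tau^2l\big).$$
Then $e\cdot\ell(r)=5r-r^2+(r-r_\ell)^2$ for all $r$.

Let $\ell,\ell'$ have different labels, and put $\Delta=\ell'(r_\ell)-\ell(r_\ell)$. We have
$$e\cdot\Delta=(r_\ell-r_{\ell'})^2\ge0.$$
We claim that some coordinate (3.5) of $\Delta$ has absolute value at least $\tau^2$.

If $j\ne j'$, then $e\cdot\Delta\ge4\tau^2$. If $j=j'$, then
$$L\Delta=\tau\big(6(k'-k)+s'+(t-t')v'-s\big),$$
and there are three cases.

1. If $k\ne k'$, then $\|L\Delta\|\ge\tau(6-4)=2\tau$.
2. If $k=k'$ and the configuration elements differ, then $\|L\Delta\|\ge\tau^2$.
3. Otherwise $r_\ell=r_{\ell'}$ and $l\ne l'$, so $\|\tilde L\Delta\|\ge\tau^2$.

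This proves the claim, and so $\|\Delta\|\ge c\tau^2$. Since $e\cdot\Delta\ge0$, we obtain $\max_i\Delta_i\ge\|\Delta\|/m\ge c\tau^2/m$.

The lines are bounded on $[0,2]$, uniformly in $\tau$. Replace each $\ell$ by $\lambda\ell+e/4$, with a small constant $\lambda>0$. The values now lie in $[0,1/2]^m$, and the slopes remain in the cone $\sigma(Z)$. Taking $\tau=C\sqrt\varepsilon$ with $C$ large gives (3.3) and (3.4). □

**Theorem 3.4** (Lower bound). *Let $\sigma$ satisfy (H), and let $d=d(\sigma)$. Then*
$$N_\sigma(\varepsilon)\ge N^s_\sigma(\varepsilon)\ge c\,\varepsilon^{-m+(d+1)/2}\Lambda_d(C\sqrt\varepsilon)\ge\varepsilon^{-\gamma(\sigma)+o(1)},$$
*and problems (VO) with finite $X$ already give this bound. In particular:*

*(i) If $p=1$ or the components of $\sigma$ are proportional, then $N_\sigma(\varepsilon)$ and $N^s_\sigma(\varepsilon)$ have exact order $\varepsilon^{-(m-1/2)}$.*

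*(ii) In every other case, both are at least $\varepsilon^{-(m-1/4)+o(1)}$.*

*(iii) If $\sigma(Z)$ has nonempty interior, both lie between $\varepsilon^{-(m-1/(2m))+o(1)}$ and $C\varepsilon^{-m}$.*

*Proof.* Let $X=\mathcal L_\varepsilon\cup\{x_0\}$, with $f(x_0)=e$ and $G(x_0)=0$. For $\ell\in\mathcal L_\varepsilon$ put $f(\ell)=\ell(0)$, and choose $G(\ell)$ so that $\sigma(G(\ell))$ is the slope of $\ell$. This problem is normalized.

By (3.4), the point $q=\ell(r_\ell)$ minimizes the sum of the coordinates over $Q(r_\ell)$. It is therefore a supported point of $\psi(r_\ell)$. By (3.4) again, no other member of $\mathcal L_\varepsilon$ satisfies (2.1) for this $q$. Neither does $x_0$, because $q\le e/2$ and $\varepsilon<1/2$.

Every path must thus use all of $\mathcal L_\varepsilon$. The assertions now follow from (3.3), Lemma 3.2 and Theorem 3.1. □

**Example 1.** Let $p=m$ and $\sigma_i(z)=|z|^2+\mu z_i^2$. For $\mu=0$ this is the usual quadratic penalty, and the exponent is exactly $m-1/2$. For $\mu>0$ we have $\Sigma=(e+\mu W)/(m+\mu)$, so $d(\sigma)=m-1$. The exponent is then at least $m-1/(2m)$, however small $\mu$ is.

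## 4 Supported Points and the Exact Exponent

We now prove a converse to Proposition 3.3 for supported points. Let $\mathcal A$ be as in Lemma 2.2, and let $\Pi$ be the orthogonal projection onto $e^\perp\cong R^{m-1}$. A *contact* is an element $(w,r,\ell)\in W\times[1,2]\times\mathcal A$ such that $\ell$ minimizes $w\cdot\ell(r)$ over $\mathcal A$.

**Lemma 4.1.** *For $0<\tau<1$, the contacts split into $O(\tau^{-m})$ cells such that any two contacts $(w,r,\ell)$, $(w',r',\ell')$ in one cell satisfy*
$$|r-r'|\le\tau,\qquad|\Pi\ell(r)-\Pi\ell'(r')|\le\tau,\tag{4.1}$$
$$w\cdot(\ell'(r)-\ell(r))\le C\tau^2.\tag{4.2}$$

*Proof.* To a contact whose line has slope $b$, assign the vectors $a=(\Pi w,r)$ and $g=(\Pi\ell(r),w\cdot b)$ in $e^\perp\times R\cong R^m$. For any two contacts we have $w-w'\in e^\perp$, and so
$$w\cdot\ell'(r)-w'\cdot\ell'(r')=g'\cdot(a-a')+(r-r')(w-w')\cdot b'.$$
Adding the same identity with the contacts exchanged gives
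$$w\cdot(\ell'(r)-\ell(r))+w'\cdot(\ell(r')-\ell'(r'))=-(g-g')\cdot(a-a')+O(|a-a'|^2).$$
Both terms on the left are nonnegative. Hence Lemma 2.3 applies with $k=m$ and yields cells satisfying (4.1). Within a cell the right side is $O(\tau^2)$, which proves (4.2). □

Every $\Delta\in R^m$ can be written as $\Delta=\Pi\Delta+(w\cdot\Delta-w\cdot\Pi\Delta)e$. Consequently, for a contact $(w,r,\ell)$ and any line $\ell'$ satisfying (4.2),
$$|\Pi(\ell'(r)-\ell(r))|=O(\tau^2)\quad\Longrightarrow\quad\ell'(r)\le\ell(r)+O(\tau^2)e.\tag{4.3}$$

**Theorem 4.2.** *For every $\sigma$ satisfying (H),*
$$N^s_\sigma(\varepsilon)\le C\varepsilon^{-m/2}\Lambda_{m-1}(c\sqrt\varepsilon)\log(1/\varepsilon).$$

*Proof.* Fix a cell and a contact $(w_*,r_*,\ell_*)$ in it. Choose a subset $V$ of the cell that is $\tau^2$-dense with respect to $r$ and the coefficients of $\ell$, with $\#V\le C\tau^{-2(2m+1)}$. Say that $(w',r',\ell')$ *serves* $(w,r,\ell)$ if
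$$|\Pi(\ell'(r)-\ell(r))|\le\tau^2.$$

Consider a subset of $V$ in which no contact serves another. Assign to its members
$$t=\frac{r-r_*}\tau,\qquad s=\frac{\Pi\ell(r)-\Pi\ell_*(r_*)}{\sqrt mK\tau},\qquad v=\frac{\Pi b}{\sqrt mK}.$$
By (4.1), all coordinates lie in $[-1,1]$. Also,
$$s'+(t-t')v'-s=\frac{\Pi(\ell'(r)-\ell(r))}{\sqrt mK\tau}.$$
We obtain an $(m-1,\tau/(mK))$-configuration. Such a subset therefore has at most $\Lambda=\Lambda_{m-1}(\tau/(mK))$ members.

We now use a standard greedy argument. Join two distinct contacts if one serves the other. By Turán's theorem, any $u$ members of $V$ span at least $u(u/\Lambda-1)/2$ edges. Hence one of them serves at least $u/(2\Lambda)$ of them, counting itself. Select it, delete the contacts it serves, and repeat. After at most $1+2\Lambda\log\#V$ selections, all of $V$ is served.

Since $V$ is dense and the slopes are bounded, every contact of the cell satisfies the hypothesis of (4.3) with some selected line $\ell'$. Do this in all $O(\tau^{-m})$ cells, take $\tau=c\sqrt\varepsilon$, and apply Lemma 2.2. □

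When $d(\sigma)=m-1$, Theorems 3.4 and 4.2 identify $N^s_\sigma(\varepsilon)$ with $\varepsilon^{-m/2}\Lambda_{m-1}(\sqrt\varepsilon)$, up to a logarithm and constant factors, including one in the argument of $\Lambda_{m-1}$. For two objectives this determines the exponent.

**Corollary 4.3** (Exact exponent). *Let $m=2$ and let $\sigma$ satisfy (H). Then*
$$\lim_{\varepsilon\to0}\frac{\log N^s_\sigma(\varepsilon)}{\log(1/\varepsilon)}=\begin{cases}3/2,&\text{if $p=1$ or $\sigma_1,\sigma_2$ are proportional},\\ 7/4,&\text{otherwise}.\end{cases}$$

*Proof.* Theorem 3.4 gives the first case and the lower bound in the second. Theorem 4.2 and Lemma 2.4 give $N^s_\sigma(\varepsilon)\le\varepsilon^{-1}\varepsilon^{-3/4-o(1)}$. □

The exponent $7/4$ requires nonconvexity as well as a vector-valued coupling.

**Proposition 4.4.** *Let $m=2$, let $X$ be a linear space, and let $\phi$ be normalized. Suppose that $\sigma_1,\sigma_2$ are convex and that the set $\{(x,z,h)\mid h\in(\phi(x,z)\cap R^2)+R^2_+\}$ is convex. Then $n(\phi,\varepsilon,1)\le C\varepsilon^{-3/2}$.*

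*Proof.* Every convex combination of lines of triples lies above the line of some triple for $r\ge0$. Thus $Q(r)+R^2_+$ is convex, and by separation every point of $\psi(r)$ is supported. For the same reason we may select lines from $\operatorname{conv}\mathcal A$.

Fix a cell and a contact $(w_*,r_*,\ell_*)$ in it. Let $\mathcal K$ be the closed convex hull of the lines of the cell. Inequality (4.2) extends to all $\ell'\in\mathcal K$. The affine map
$$\ell\mapsto(\xi_1,\xi_2)=\big(\Pi(\ell(r_*)-\ell_*(r_*))/\tau,\ \Pi b\big)$$
sends $\mathcal K$ onto a compact convex planar set of diameter $O(1)$. Choose a $\tau$-net of its boundary with $O(1/\tau)$ points, and select a preimage in $\mathcal K$ of each.

Let $(w,r,\ell)$ belong to the cell, and put $t=(r-r_*)/\tau$. The value of $\xi_1+t\xi_2$ at the image of $\ell$ is also attained on the boundary. Hence some selected line satisfies $|\Pi(\ell'(r)-\ell(r))|\le2\tau^2$, and (4.3) applies. There are $O(\tau^{-2})$ cells, so taking $\tau=c\sqrt\varepsilon$ finishes the proof. □

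**Remark 4.5.** The proof of Theorem 4.2 does not reach unsupported points. For $m=2$ and $d(\sigma)=1$ we have shown only that $\varepsilon^{-7/4+o(1)}\le N_\sigma(\varepsilon)\le C\varepsilon^{-2}$.

## 5 Unbounded Penalty Parameters

The problems in Theorem 3.4 depend on $\varepsilon$. In [3], the problem is fixed and the tolerance tends to zero as $r\to\infty$. The lower bound persists in that setting.

**Theorem 5.1.** *Let $\sigma$ satisfy (H). Let $T_j\ge1$ and $0<\varepsilon_j<1$, with $\log(1/\varepsilon_j)/\log j\to\infty$. Then there is a normalized problem (VO), with $X$ compact and $f,G$ continuous, such that*
$$n(\phi,\varepsilon_j,T_j)\ge\varepsilon_j^{-\gamma(\sigma)+o(1)}\qquad(j\to\infty).$$

*Proof.* Put
$$\lambda_j=\frac1{8j^2},\qquad a_j=\Big(\frac1{4j},\ \frac14-\frac1{4j},\ 0,\dots,0\Big),\qquad a_\infty=\lim_ja_j.$$
For $i\ne j$, including $i=\infty$, some coordinate of $a_i-a_j$ is at least $\lambda_j$. After omitting finitely many $j$, we may assume that $\varepsilon_j/\lambda_j$ is less than $1/2$ and small enough for Proposition 3.3.

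Let the $j$th block consist of the lines
$$r\mapsto a_j+\lambda_j\ell(r/T_j),\qquad\ell\in\mathcal L_{\varepsilon_j/\lambda_j}.$$
Represent each as $h+r\sigma(z)$. Let $X\subset R^m\times Z$ consist of the chosen pairs $(h,z)$ together with $(a_\infty,0)$, and let $f,G$ be the two projections. The blocks are finite and, by (H), converge to $(a_\infty,0)$. Thus $X$ is compact, and the problem is normalized.

Take a line of the $j$th block, and let $q$ be its value at $r=T_jr_\ell$. By (3.4), every other line of this block exceeds $q$ by more than $\varepsilon_j$ in some coordinate. The same holds for every line outside the block, because its value is at least $a_i$ for some $i\ne j$, whereas $q\le a_j+\lambda_je/2$.

Hence $q\in\psi(r)$, and only its own line satisfies (2.1). Every path on $[T_j,2T_j]$ must contain the whole block. By (3.3) and Lemma 3.2, the block has at least
$$(8j^2\varepsilon_j)^{-\gamma(\sigma)+o(1)}=\varepsilon_j^{-\gamma(\sigma)+o(1)}$$
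members. □

**Example 2.** Let $m=p=2$ and $\sigma(z)=(2z_1^2+z_2^2,\ z_1^2+2z_2^2)$, and allow the tolerance $1/r$ at parameter $r$. Apply Theorem 5.1 with $T_j=2^j$ and $\varepsilon_j=2^{-j}$. It gives one compact problem on which every sub-optimal path uses at least $T^{7/4-o(1)}$ decisions by the time $r$ reaches $T$. With the penalty $\sigma(z)=|z|^2e$, summing Theorem 3.1 over dyadic intervals shows that $O(T^{3/2})$ triples suffice on $[1,T]$ for every normalized problem.
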